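# A Zero–One Law for Truth-Induction in Repeated Signaling Games with Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signaling game with evidence of Pawlick, Colbert, and Zhu, aggressive lie detectors tilt the sender toward honesty and conservative detectors tilt her toward lying. For weak detectors and balanced priors, the tilt is slight. We show that repetition makes it total. We study the discounted repeated game with two persistent types, public alarms, and error rates strictly between zero and one. We find that 1) in every equilibrium, the sender almost surely lies only finitely often if the detector is aggressive, and tells the truth only finitely often if it is conservative, 2) the expected number of exceptions stays bounded as the players become patient, 3) with $n$ levels of evidence, the convention can reverse $n-2$ times as the discount factor varies, and no more, and 4) for patient players with equal priors and stakes, the equal-error-rate detector is within a constant factor of the worst binary detector of its quality, and can be worse than the best by an arbitrarily large factor.

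## I. Introduction

Deception detectors are seldom used only once. An attacker probes the same host many times, and a platform screens the same account every day. The party under examination often learns which of her messages were flagged. A designer therefore needs to know what a detector does to honesty over a long interaction.

### A. Truth-Induction with a Single Message

Pawlick, Colbert, and Zhu [1] study a sender who reports a binary type to a receiver with opposed interests. A detector flags a true report with probability $\alpha$ and a false report with probability $\beta>\alpha$. Its *quality* is $J=\beta-\alpha$, and its *aggressiveness* is $G=\alpha+\beta-1$. The detector is *aggressive* if $G>0$, *conservative* if $G<0$, and *equal-error-rate* (EER) if $G=0$.

The *truth-induction rate* $\tau$ is the equilibrium probability of a true report. For equal stakes and intermediate priors, [1, Theorem 4 and Appendix D] gives

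$$
\tau=\tfrac12\Big(1+\tfrac{J}{1+G}\Big)\ \text{ if }G>0,\qquad
\tau=\tfrac12\Big(1-\tfrac{J}{1-G}\Big)\ \text{ if }G<0 .
$$

These rates lie within $J/2$ of one half. On the basis of numerical experiments, [1, Proposition 2] also proposes that EER detectors are best for the receiver at each quality.

### B. Repeated Messages and Public Alarms

We ask how far these conclusions extend when the type is fixed and the same game is played in every round. Lying remains free, and the sender still wants every guess to be wrong. The receiver eventually learns the type, so one might expect late messages to be arbitrary. In fact, for a binary detector with $G\ne0$, they are determined by the sign of $G$ alone.

### C. Contributions

All results concern two persistent types, public evidence of full support, and a common discount factor $\delta\in(0,1)$.

1. For every finite detector, we identify the long-run convention of all equilibria by comparing two exponents, whenever these exponents differ (Theorem 1).
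2. For binary detectors, we prove that the truth-induction rate tends exponentially to one if $G>0$ and to zero if $G<0$. The expected number of exceptions is bounded uniformly over priors and over discount factors bounded away from zero (Theorem 2).
3. We construct detectors with $n$ evidence levels whose convention reverses $n-2$ times as $\delta$ varies, and we show that this is the maximum (Theorem 3).
4. For equal priors and stakes, $J\le1/4$, and $\delta\ge1-J^2$, we prove that the EER detector costs the receiver order $J^{-2}$. This is the worst possible order at quality $J$, and an aggressive detector attains the best order, $J^{-1}$ (Theorem 4).

### D. Related Work

Lie detection with a single message has been studied in cheap talk [2], persuasion [3], and disinformation design [4]. The chapter [5] treats continuous states and, in a separate model, multi-stage deception. To our knowledge, long-run truth-induction in the game of [1] has not been determined before.

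The closest dynamic result is that of Sasahara, Sarıtaş, and Sandberg [6]. Their attacker eventually behaves benignly, because benign behavior does not raise suspicion. Here both messages leak information, and the limit can be honesty or lying. Starkov [7] studies signaling through costly actions, and Pei [8] studies repeated communication with private lying costs.

Several of our tools are classical. The recursion in Lemma 1 is the splitting argument of Aumann and Maschler [9]. The choice between two experiments by a single statistician was studied by Bradt and Karlin [10], Chernoff [11], and Keener [12]. Our criterion is a discounted, adversarial relative of Chernoff's Kullback–Leibler rule. It uses Rényi divergences, which also govern the comparison of experiments in large samples [13]. The proof of Lemma 4 is a quantitative version of the Choquet–Deny principle [14], according to which bounded continuous harmonic functions of a random walk on the line are invariant under its steps. We also use standard Bhattacharyya bounds [15].

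Section II defines the game, and Section III derives the conventions. Section IV varies the detector and the discount factor. Section V gives an application, and Section VI discusses the scope of the results.

## II. Model

### A. Types, Messages, Evidence, and Actions

A type $\theta\in\{0,1\}$ is drawn once, with prior probabilities $p(0),p(1)>0$. It is shown only to the sender $S$. In each round $t=1,2,\dots$, three things happen in order.

1. $S$ sends a message $m_t\in\{0,1\}$. The message is a *lie* if $m_t\neq\theta$.
2. The detector draws fresh evidence $e_t$ from a finite set $E$. Its law is $P$ after a true message and $Q$ after a lie.
3. The receiver $R$ chooses an action $a_t\in\{0,1\}$.

Both players observe all messages, evidence, and actions. Utilities are not observed during play.

We assume that $P\ne Q$ and that both laws have full support. A *binary* detector has $E=\{0,1\}$, $P(1)=\alpha$, and $Q(1)=\beta$, where $0<\alpha<\beta<1$. Define

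$$
\ell(e)=\log\frac{P(e)}{Q(e)},\qquad r=\max_e|\ell(e)|,\qquad \rho=\sum_e\sqrt{P(e)Q(e)}\in(0,1).
$$

### B. Utility Functions

Stage utilities satisfy Assumptions 1–5 of [1]. They do not depend on the message. $R$ strictly prefers $a_t=\theta$, and $S$ strictly prefers $a_t\ne\theta$. Let $\Delta_\theta>0$ be the *stake* that $R$ loses by a wrong action against type $\theta$. Both players discount by $\delta\in(0,1)$.

Type $\theta$ therefore maximizes $X_\theta$, and $R$ minimizes $W$, where

$$
X_\theta=\sum_{t\ge1}\delta^{t-1}\Pr(a_t\ne\theta\mid\theta),\qquad
W=\sum_\theta p(\theta)\Delta_\theta X_\theta .
$$

### C. Equilibrium Concept

An *equilibrium* is a Bayesian Nash equilibrium in behavior strategies. Statements about every equilibrium thus cover every perfect Bayesian Nash equilibrium.

Each type controls only her own term of $W$, so equilibria are exactly the saddle points of $W$. To see that one exists, identify a strategy with the probabilities it assigns to sequences of the player's own moves. The strategy sets are then convex and compact in the product topology, and $W$ is continuous and affine in each strategy. The minimax theorem [16] applies.

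Write $\tau_t=\Pr(m_t=\theta)$, and let $N$ be the total number of lies.

## III. Equilibrium Results

We first reduce equilibrium play to a recursion and estimate its solution near certainty. We then locate the beliefs at which a lie can be optimal, and finally count the visits to those beliefs.

### A. Optimality Conditions

Fix a strategy of $S$. At any history, let the *weight* $w_\theta$ be $p(\theta)\Delta_\theta$ times the probabilities, under type $\theta$, of all messages and evidence so far. At the start of a round, $S$ splits $w=(w_0,w_1)$ into a part $v$ for message $1$ and a part $w-v$ for message $0$. Evidence then acts through the operators

$$
T_0F(w)=\sum_eF\big(P(e)w_0,\,Q(e)w_1\big),\qquad
T_1F(w)=\sum_eF\big(Q(e)w_0,\,P(e)w_1\big).
$$

Throughout, *homogeneous* means positively homogeneous of degree one.

**Lemma 1.** There is a concave, homogeneous, symmetric function $U$ on $\mathbb R_+^2$ such that

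$$
U(w)=(1-\delta)\min(w_0,w_1)+\delta V(w),\qquad
V(w)=\max_{0\le v\le w}\{T_0U(w-v)+T_1U(v)\}, \tag{1}
$$

$$
0\le U(w)\le\min\Big\{w_0,\ w_1,\ \frac{1-\delta}{1-\delta\rho}\sqrt{w_0w_1}\Big\}. \tag{2}
$$

In every equilibrium, $(1-\delta)W=V\big(p(0)\Delta_0,\,p(1)\Delta_1\big)$. At every history of positive probability, $S$ chooses a maximizer in (1), and $R$ chooses a type of largest current weight.

*Proof:* See Appendix A. ∎

### B. The Value Near Certainty

For $s\ge0$, define

$$
\varphi_0(s)=\sum_eQ(e)^{1+s}P(e)^{-s},\qquad
\varphi_1(s)=\sum_eP(e)^{1+s}Q(e)^{-s}.
$$

These functions are convex and equal $1$ at $s=0$. Their slopes there are the Kullback–Leibler divergences $\mathrm{KL}(Q\|P)$ and $\mathrm{KL}(P\|Q)$, respectively, and both are positive. Hence there are unique exponents $s_0,s_1>0$ with

$$
\delta\varphi_0(s_0)=\delta\varphi_1(s_1)=1 .
$$

The inequality $s_0>s_1$ says that the Rényi divergence of order $1+s_0$ of $Q$ from $P$ is smaller than that of $P$ from $Q$.

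*In Lemmas 2–4, assume $s_0>s_1$ and write $s=s_0$.* Define the *deficit* $D(w)=w_1-U(w)$ and the constants

$$
\kappa=\tfrac12\exp(-r),\qquad
b=\max\Big\{\tfrac12,\ 1-\frac{1-\delta}{1-\rho}\Big\},\qquad
c=\frac{\delta b\kappa^s}{1+s}\in(0,1).
$$

**Lemma 2.** We have $D(z,1)\le z^{-s}$ for $z>0$, and $D(z,1)\ge cz^{-s}$ for $z\ge\kappa$. Moreover, $U$ is strictly increasing in each coordinate when the other is positive.

*Proof:* See Appendix B. ∎

*Remark 1.* The exponents have a simple interpretation. When $R$ is nearly sure that $\theta=0$, the messages matter mainly for a sender of type $1$ who is still undiscovered. Message $0$ makes her evidence follow $Q$, and message $1$ makes it follow $P$. The larger exponent identifies the message that hides her better.

### C. Where Lies Can Occur

Let $y_t=\log(w_0/w_1)$, evaluated after $m_t$ and before $e_t$. Define the closed set

$$
\Lambda=\{x\in\mathbb R:\ T_1U(\exp x,1)\ge T_0U(\exp x,1)\}.
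$$

**Lemma 3.** In every equilibrium, almost surely, both weights stay positive. If $m_t=1$ then $y_t\in\Lambda$, and if $m_t=0$ then $-y_t\in\Lambda$.

*Proof:* Suppose that $w_0,w_1>0$ at a history of positive probability, and that message $m$ receives weights $v\ne0$. Concave homogeneous functions are superadditive, so Lemma 1 gives

$$
T_{1-m}U(w-v)+T_mU(v)=V(w)\ge T_{1-m}U(w)\ge T_{1-m}U(w-v)+T_{1-m}U(v).
$$

If one coordinate of $v$ vanished, then $T_mU(v)=0$. The first inequality would then contradict the strict monotonicity in Lemma 2. Thus $v_0,v_1>0$, and positivity persists because the evidence has full support.

The display also gives $T_mU(v)\ge T_{1-m}U(v)$. This proves the claim for $m=1$. For $m=0$, use the symmetry $T_0U(v_0,v_1)=T_1U(v_1,v_0)$. ∎

Lemma 2 alone does not bound $\Lambda$. Evidence moves the log-odds in discrete steps, so $z^sD(z,1)$ may oscillate, and $S$ could exploit the oscillations by switching messages. The next lemma shows that she can do so only on a limited set.

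**Lemma 4.** The set $\Lambda\cap[r,\infty)$ is covered by at most $K$ intervals of length one, where $K=K(P,Q,\delta)<\infty$ is given in (8). If $s_0>s_1$ for every $\delta\in[\delta_0,1)$, where $\delta_0>0$, and $\mathrm{KL}(P\|Q)>\mathrm{KL}(Q\|P)$, then $K$ is bounded on $[\delta_0,1)$.

*Proof:* See Appendix C. ∎

### D. Long-Run Conventions

Put $A=\tfrac12\big(\sqrt{\Delta_0/\Delta_1}+\sqrt{\Delta_1/\Delta_0}\big)$.

**Theorem 1.** (Conventions for Finite Detectors) Suppose that $s_0>s_1$. There is a constant $C=C(P,Q,\delta,A)$ such that, for every prior and every equilibrium,

$$
\Pr(S\text{ lies in some round }j\ge t)\le C\rho^{t}\quad(t\ge1),\qquad
\mathbb E N\le\frac{A\exp(r/2)+K\exp(1/2)}{1-\rho}.
$$

If $s_0<s_1$, the same bounds hold for true messages in place of lies, with $P$ and $Q$ exchanged in the constants.

*Proof:* See Appendix D. ∎

**Theorem 2.** (Zero–One Law) Let the detector be binary, with $0<\alpha<\beta<1$.

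1. Suppose that $G>0$. For every $\delta\in(0,1)$, every prior, and every equilibrium, $S$ almost surely lies only finitely often, and $\tau_t\ge1-C\rho^t$. For each $\delta_0\in(0,1)$, there is a constant $C'=C'(\alpha,\beta,\delta_0,A)$ such that $\mathbb EN\le C'$ for all $\delta\in[\delta_0,1)$, all priors, and all equilibria.
2. Suppose that $G<0$. The same statements hold with lies and true messages exchanged. In particular, $\tau_t\le C\rho^t$.
3. Suppose that $G=0$. For every $\delta$ and every prior, one equilibrium has finitely many lies almost surely, and another has finitely many true messages almost surely.

*Proof:* See Appendix E. ∎

*Remark 2.* The uniform bound makes the law relevant to rounds that still carry weight in the utilities. For $G>0$ and $\delta\ge\delta_0$, the discounted truth-induction rate satisfies

$$
(1-\delta)\sum_{t\ge1}\delta^{t-1}\tau_t\ \ge\ 1-C'(1-\delta).
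$$

However weak the aggressive detector, this rate tends to one as $\delta\to1$.

## IV. Comparative Statics

### A. Conventions versus Patience

For a binary detector, the convention does not depend on $\delta$. The next result shows exactly how badly this can fail for richer evidence.

**Theorem 3.** (Reversals) Let $|E|=n\ge2$. Either $s_0=s_1$ for every $\delta$, or equality holds for at most $n-2$ values of $\delta\in(0,1)$. In the second case, the convention is constant on each interval between these values.

For every $n\ge3$, there is a detector with exactly $n-2$ such values, at each of which the convention switches between eventual honesty and eventual lying.

*Proof:* See Appendix E. ∎

### B. Equilibrium Utility

Set $p(0)=p(1)=1/2$ and $\Delta_0=\Delta_1=1$. The equilibrium loss $W$ is then the expected discounted number of wrong actions.

**Theorem 4.** (Cost of Equal Error Rates) Let $0<J\le1/4$ and $1-J^2\le\delta<1$.

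1. Every binary detector of quality $J$ has $\dfrac1{4J}\le W\le\dfrac1{J^2}$.
2. The EER detector of quality $J$ has $W\ge\dfrac1{9J^2}$.
3. The aggressive detector $(\alpha,\beta)=(1-2J,\,1-J)$ has $W\le\dfrac6J$.

*Proof:* See Appendix F. ∎

*Remark 3.* The recommendation of EER detectors in [1] therefore does not extend to patient players, even approximately. The detector in part 3 improves on the EER detector by a factor of at least $1/(54J)$. By Theorem 2, it also induces eventual honesty.

*Remark 4.* With equal stakes, Lemma 1 shows that $R$'s action is correct at least as often as the message. Hence $\mathbb EN\ge W$. In the range of Theorem 4, no binary detector of quality $J$ reduces the expected number of lies below $1/(4J)$.

## V. Case Study

Consider the honeypot application of [1]. A defender's host is either a production system or a honeypot, and the defender chooses its apparent activity level. Suppose that an attacker probes the host repeatedly, and that the defender sees the result of each probe.

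The detector used in [1] has $(\alpha,\beta)=(0.3,0.9)$. With equal stakes and an intermediate prior, its one-round truth-induction rate is $3/4$. Under repeated probing, the defender eventually stops disguising the host in every equilibrium. The detector $(0.1,0.7)$ has the same quality, but it leads her eventually to disguise the host in every round.

Now suppose that each probe returns one of three scores.

| Score | Clean | Unclear | Suspicious |
|---|---|---|---|
| $93\,P(e)$ | 16 | 62 | 15 |
| $93\,Q(e)$ | 2 | 31 | 60 |

Here $\varphi_0(1)=\varphi_1(1)=11/4$, so $s_0=s_1$ at $\delta=4/11$. The zero count in Appendix E shows that this is the only tie and that $s_0-s_1$ changes sign there. The largest value of $|\ell|$ is attained by $\ell(\text{Clean})=\log8>0$, so $s_0>s_1$ for small $\delta$.

The defender therefore eventually stops deceiving if $\delta<4/11$, and eventually always deceives if $\delta>4/11$. Merging the last two scores into a single alarm produces an aggressive binary detector, which induces eventual honesty for every $\delta$.

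## VI. Discussion

The boundary $G=0$ found in [1] separates a modest bias toward truth from a modest bias toward lying. Under repetition with public alarms, the same boundary separates finitely many lies from finitely many true messages. This is the largest possible long-run improvement of the truth-induction inequalities. Theorems 3 and 4 mark two limits: richer evidence need not have a convention independent of patience, and equal error rates need not serve the receiver.

Our proofs do not cover hidden alarms, more than two types, error rates that depend on the message, or detectors with $\alpha=0$ or $\beta=1$. Our bound on the expected number of lies also diverges as $G\downarrow0$, and we have not determined its true order in that limit.

## Appendix A: The Equilibrium Recursion

Let $\mathcal C$ be the set of concave, homogeneous, symmetric functions satisfying (2). Its members are continuous: in the interior by concavity, and on the axes by (2). The set is complete under the norm $\sup_{w\ne0}|F(w)|/(w_0+w_1)$.

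Consider the map

$$
F\mapsto(1-\delta)\min(w_0,w_1)+\delta\max_{0\le v\le w}\{T_0F(w-v)+T_1F(v)\}.
$$

It preserves concavity, homogeneity, and symmetry. It preserves (2) because

$$
T_mw_\theta=w_\theta,\qquad T_m\sqrt{w_0w_1}=\rho\sqrt{w_0w_1},
$$

and because $\sqrt{w_0w_1}$ is superadditive and at least $\min(w_0,w_1)$. Since $T_m$ preserves $w_0+w_1$, the map is a $\delta$-contraction. Let $U$ be its fixed point.

Consider a history $h$ at the start of round $t$, with weights $w$. Define its *continuation loss* as

$$
(1-\delta)\sum_\theta w_\theta\sum_{j\ge t}\delta^{j-t}\Pr(a_j\ne\theta\mid\theta,h).
$$

After a message and evidence leading to weights $w'$, an action costs at least $(1-\delta)\min(w'_0,w'_1)$. Equality holds exactly when $R$ chooses a type of largest weight. Iterating (1), with a remainder that vanishes because $\delta<1$, gives two facts.

* If $S$ always chooses a maximizer in (1) from $h$ onward, the continuation loss is at least $V(w)$, whatever $R$ does.
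* If $S$ uses the split $v$ at $h$, and $R$ always chooses a type of largest weight from then on, the continuation loss is at most $T_0U(w-v)+T_1U(v)$, whatever $S$ does later.

Suppose that $h$ has positive probability in an equilibrium. Neither player can gain by changing only the play after $h$. Hence

$$
V(w)\le\text{continuation loss}\le T_0U(w-v)+T_1U(v)\le V(w).
$$

This identifies the equilibrium loss and shows that $v$ is a maximizer. The same identity holds at every next history of positive probability. Comparison with (1) then shows that $R$'s current actions attain the minimum cost. ∎

## Appendix B: Bounds on the Deficit

The deficit is convex and homogeneous, hence subadditive, and $0\le D\le w_1$. Equation (1) becomes

$$
D(w)=(1-\delta)(w_1-w_0)^++\delta\min_{0\le v\le w}\{T_0D(w-v)+T_1D(v)\}. \tag{3}
$$

For $w_0>0$, let $\Psi(w)=w_1^{1+s}w_0^{-s}$. Then $T_m\Psi=\varphi_m(s)\Psi$, and $\delta\varphi_0(s)=1<\delta\varphi_1(s)$.

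*Upper bound.* Let $\eta=\sup(D-\Psi)^+/w_1\le1$, taken over positive $w$. If $w_0\le w_1$, then $D\le w_1\le\Psi$. If $w_0\ge w_1$, then taking $v=0$ in (3) gives

$$
D\le\delta T_0D\le\Psi+\delta\eta w_1 .
$$

Thus $\eta\le\delta\eta$, so $\eta=0$.

*Lower bound.* Extend $\Psi$ by its tangent plane along the ray $w_0=\kappa w_1$:

$$
\Phi(w)=\begin{cases}\Psi(w),& w_0\ge\kappa w_1,\\ \kappa^{-s}\big((1+s)w_1-sw_0/\kappa\big),& w_0<\kappa w_1,\end{cases}
$$

with $\Phi(0)=0$. This function is convex and homogeneous, and $0\le\Phi\le(1+s)\kappa^{-s}w_1$. Let $\eta'=\sup_{w_1>0}(c\Phi-D)^+/w_1$, which is finite. We claim that, for every $w$ and $m$,

$$
\delta T_mD(w)\ge c\Phi(w)-\delta\eta'w_1. \tag{4}
$$

If $w_0\ge w_1/2$, one evidence update stays in the region where $\Phi=\Psi$. Therefore $\delta T_m\Phi=\delta\varphi_m(s)\Phi\ge\Phi$, and (4) follows.

If $w_0<w_1/2$, then (2) gives $D\ge bw_1$. Subadditivity gives $T_mD\ge D$. Therefore $\delta T_mD\ge\delta bw_1\ge c\Phi$, and (4) holds again.

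Insert (4) into (3) and use the subadditivity of $\Phi$. The result is $D\ge c\Phi-\delta\eta'w_1$. Hence $\eta'\le\delta\eta'$, so $D\ge c\Phi$.

*Monotonicity.* The function $z\mapsto D(z,1)$ is convex and positive on $[0,\infty)$, and it tends to zero. It is therefore strictly decreasing. Thus $U$ is strictly increasing in $w_0$ when $w_1>0$. Symmetry gives the other coordinate. ∎

## Appendix C: Covering the Set of Lies

Define $g(x)=\exp(sx)\,D(\exp x,1)$. Lemma 2 gives $c\le g\le1$ on $[-r,\infty)$.

*Step 1: Lipschitz bound.* For almost every $z\ge1$, convexity and Lemma 2 give

$$
0\le-\partial_zD(z,1)\le\frac{D(z/2,1)-D(z,1)}{z/2}\le2(2^s-c)z^{-s-1}.
$$

Hence $g$ is Lipschitz on $[0,\infty)$ with constant $L=s+2(2^s-c)$.

*Step 2: The two messages.* Put

$$
\pi(e)=\delta Q(e)\exp(-s\ell(e)),\qquad \pi'(e)=\delta P(e)\exp(s\ell(e)).
$$

Then $\sum_e\pi(e)=1$ and $\sum_e\pi'(e)=\gamma$, where $\gamma=\delta\varphi_1(s)>1$. Also $\pi'(e)\le\exp((1+2s)r)\,\pi(e)$. By homogeneity,

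$$
\begin{aligned}
\delta\exp(sx)\,T_0D(\exp x,1)&=\sum_e\pi(e)\,g(x+\ell(e)),\\
\delta\exp(sx)\,T_1D(\exp x,1)&=\sum_e\pi'(e)\,g(x-\ell(e)).
\end{aligned} \tag{5}
$$

*Step 3: The total oscillation is finite.* Let $f=g-c$, so that $0\le f\le1-c$ on $[-r,\infty)$. For $x\ge0$, taking $v=0$ in (3) and using (5) gives $f(x)\le\sum_e\pi(e)f(x+\ell(e))$. Expanding the square, we obtain

$$
\sum_e\pi(e)\big[f(x+\ell(e))-f(x)\big]^2\le\sum_e\pi(e)\big[f(x+\ell(e))^2-f(x)^2\big].
$$

Integrate over $[0,Y]$. The right side telescopes to

$$
\sum_e\pi(e)\Big[\int_Y^{Y+\ell(e)}f^2-\int_0^{\ell(e)}f^2\Big]\le r(1-c)^2 .
$$

For $x\ge r$, define $\omega(x)\ge0$ by

$$
\omega(x)^2=\sum_e\pi(e)\Big(\big[g(x+\ell(e))-g(x)\big]^2+\big[g(x-\ell(e))-g(x)\big]^2\Big).
$$

Letting $Y\to\infty$, and shifting the variable in the second term, gives

$$
\int_r^\infty\omega(x)^2\,dx\le2r(1-c)^2. \tag{6}
$$

By Step 1 and the triangle inequality, $\omega$ is Lipschitz with constant $2\sqrt2L\le3L$.

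*Step 4: A lie requires oscillation.* Let $x\in\Lambda$ with $x\ge r$. Then $T_1D\le T_0D$ at $(\exp x,1)$. Equation (5) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
(\gamma-1)g(x)&\le\sum_e\pi(e)\big[g(x+\ell(e))-g(x)\big]-\sum_e\pi'(e)\big[g(x-\ell(e))-g(x)\big]\\
&\le\big(1+\exp((1+2s)r)\big)\,\omega(x).
\end{aligned}
$$

Therefore

$$
\omega(x)\ge\xi,\qquad\text{where }\ \xi=\frac{c(\gamma-1)}{1+\exp((1+2s)r)}>0. \tag{7}
$$

With $\zeta=\min\{1,\xi/(6L)\}$, it follows that $\omega\ge\xi/2$ on $[x,x+\zeta]$.

*Step 5: Counting.* Choose $x_1=\min(\Lambda\cap[r,\infty))$ and $x_{i+1}=\min(\Lambda\cap[x_i+1,\infty))$, for as long as these sets are nonempty. The intervals $[x_i,x_i+\zeta)$ are disjoint, and each contributes at least $\zeta\xi^2/4$ to (6). The number of points is therefore at most

$$
K=\frac{8r(1-c)^2}{\zeta\,\xi^2}. \tag{8}
$$

The intervals $[x_i,x_i+1)$ cover $\Lambda\cap[r,\infty)$.

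*Step 6: Uniformity.* The expression (8) is continuous in $\delta$ wherever $s_0>s_1$. It remains to consider $\varepsilon=1-\delta\to0$. The equation $\delta\varphi_0(s)=1$ gives $s\sim\varepsilon/\mathrm{KL}(Q\|P)$. The definitions of $c$ and $L$ then give $1-c=O(\varepsilon)$ and $L=O(\varepsilon)$. Moreover,

$$
\gamma-1=\delta\big(\varphi_1(s)-\varphi_0(s)\big)\sim s\big(\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P)\big).
$$

Under the stated hypothesis, $\xi/\varepsilon$ therefore has a positive limit. Thus $\zeta$ stays away from zero, and (8) stays bounded. ∎

## Appendix D: Counting Lies

Let $x_0=\log\frac{p(0)\Delta_0}{p(1)\Delta_1}$. Condition on $\theta=0$, and put $Z_t=\exp(-y_t/2)$.

Under either message, the evidence multiplies $\sqrt{w_1/w_0}$ by a factor with mean $\rho$. If the two types send messages with probabilities $\sigma(m\mid0)$ and $\sigma(m\mid1)$, the message multiplies it by a factor with mean

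$$
\sum_m\sqrt{\sigma(m\mid0)\,\sigma(m\mid1)}\le1 .
$$

Actions do not change the weights. For any strategies, therefore,

$$
\mathbb E Z_1\le\exp(-x_0/2),\qquad
\mathbb E[Z_{t+1}\mid\text{history through }m_t]\le\rho Z_t. \tag{9}
$$

Markov's inequality gives $\Pr(y_t\le x\mid\theta=0)\le\exp((x-x_0)/2)\rho^{t-1}$. The symmetric bound holds for $-y_t$ under $\theta=1$. Since $p(0)p(1)\le1/4$, averaging over the prior gives

$$
\Pr(\theta=0,\ y_t\le x)+\Pr(\theta=1,\ -y_t\le x)\le A\exp(x/2)\,\rho^{t-1}. \tag{10}
$$

Now assume $s_0>s_1$ and fix an equilibrium. By Lemma 3, a lie by type $0$ requires $y_t\in\Lambda$, and a lie by type $1$ requires $-y_t\in\Lambda$. By Lemma 4, $\Lambda$ has a finite upper bound $x^*$ depending only on $P$, $Q$, and $\delta$. Summing (10) at $x=x^*$ over the rounds from $t$ onward proves the first bound of Theorem 1.

For the second bound, (10) shows that lies with the relevant log-odds below $r$ contribute at most $A\exp(r/2)/(1-\rho)$. Next consider one covering interval $[x,x+1)$, and condition on $\theta=0$. At the first visit of $y_t$ to this interval, $Z_t\le\exp(-x/2)$. By (9) and Markov's inequality, the conditional probability of a visit $j$ rounds later is at most $\exp(1/2)\rho^j$. The expected number of visits is thus at most $\exp(1/2)/(1-\rho)$. The same holds for $-y_t$ under $\theta=1$. Summing over at most $K$ intervals proves the second bound.

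Finally, replacing each message $m$ by $1-m$ exchanges $P$ with $Q$, $s_0$ with $s_1$, and lies with true messages. This proves the case $s_0<s_1$. ∎

## Appendix E: Binary Detectors and Reversals

Define

$$
H(u)=2\sum_e\sqrt{P(e)Q(e)}\,\sinh(u\ell(e)).
$$

Then $H(s+\tfrac12)=\varphi_1(s)-\varphi_0(s)$. In particular,

$$
H(\tfrac12)=0,\qquad H'(\tfrac12)=\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P).
$$

The sign of $s_0-s_1$ is the sign of $H(s_0+\tfrac12)$. The map $\delta\mapsto s_0$ is a continuous decreasing bijection from $(0,1)$ to $(0,\infty)$.

We use a classical consequence of Rolle's theorem [17, Part V]: a nonzero real linear combination of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity. A combination of $n$ functions $\sinh(u\ell_i)$ is odd and involves at most $2n$ exponentials. Unless it vanishes identically, it therefore has **at most $n-1$ positive zeros**, counted with multiplicity.

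*Proof of Theorem 2.* For a binary detector,

$$
\ell(0)=\log\frac{1-\alpha}{1-\beta}>0,\qquad \ell(1)=-\log\frac\beta\alpha<0 .
$$

The difference $\ell(0)-|\ell(1)|$ has the sign of $\alpha(1-\alpha)-\beta(1-\beta)=JG$.

If $G>0$, then $H(u)\to+\infty$ as $u\to\infty$. The point $1/2$ is the only positive zero of $H$, and it is simple. Hence $H>0$ on $(1/2,\infty)$ and $H'(1/2)>0$. Thus $s_0>s_1$ for every $\delta$, and $\mathrm{KL}(P\|Q)>\mathrm{KL}(Q\|P)$. Theorem 1 and Lemma 4 give part 1. If $G<0$, these signs reverse, and exchanging $P$ with $Q$ gives part 2.

If $G=0$, then $Q(e)=P(1-e)$, so $T_0=T_1$. By superadditivity, pooling on either message is a maximizer in (1). By Appendix A, any rule that always pools guarantees the equilibrium value. Such a rule therefore forms a saddle point with any equilibrium strategy of $R$.

Let both types always name a type of largest current weight. Then (10) with $x=0$ gives $\mathbb EN<\infty$. If they instead always name a type of smallest weight, the same bound applies to the number of true messages. This proves part 3. ∎

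*Proof of Theorem 3.* If $H\equiv0$, then $s_0=s_1$ for every $\delta$. Otherwise, the zero at $1/2$ leaves at most $n-2$ zeros in $(1/2,\infty)$. The first assertion follows from Theorem 1 and continuity.

For the construction, choose a nonzero vector $(c_1,\dots,c_n)$ such that $\sum_i c_i\sinh(iu)$ vanishes at the $n-1$ points

$$
u=\tfrac12,\ \tfrac32,\ \dots,\ n-\tfrac32 .
$$

Such a vector exists because there are fewer equations than unknowns. The zero count shows that every $c_i$ is nonzero, that these zeros are simple, and that there are no other positive zeros.

Let $\epsilon_i$ be the sign of $c_i$, and set

$$
P(i)=\frac{|c_i|\exp(\epsilon_i i/2)}{M},\qquad Q(i)=\frac{|c_i|\exp(-\epsilon_i i/2)}{M}.
$$

The numerators have equal sums because $\sum_ic_i\sinh(i/2)=0$. A single constant $M$ therefore makes both $P$ and $Q$ probability distributions. For this detector, $H(u)=(2/M)\sum_ic_i\sinh(iu)$. Hence $s_0-s_1$ changes sign exactly at $\delta=1/\varphi_0(j)$, for $j=1,\dots,n-2$. ∎

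## Appendix F: Bounds on the Receiver's Loss

Lemma 1, together with (1) and (2), gives

$$
W\le\frac{\rho}{2(1-\delta\rho)}\le\frac1{2(1-\rho)}. \tag{11}
$$

For lower bounds, let both types always send message $0$. In round $t$, every strategy of $R$ then errs with probability at least $\omega_t/2$, where

$$
\omega_t=\sum_{\mathbf e\in E^t}\min\{P^{\otimes t}(\mathbf e),Q^{\otimes t}(\mathbf e)\}.
$$

The Cauchy–Schwarz inequality gives $\rho^{2t}\le2\omega_t$. For a binary detector, also $\omega_t\ge\omega_1^t=(1-J)^t$. Summing over $t$ yields

$$
W\ge\max\Big\{\frac{\rho^2}{4(1-\delta\rho^2)},\ \frac{1-J}{2(1-\delta(1-J))}\Big\}. \tag{12}
$$

*Part 1.* Since $\delta\ge1-J^2$ and $J\le1/4$, we have $1-\delta(1-J)\le J+J^2\le5J/4$. The second term in (12) is thus at least $3/(10J)\ge1/(4J)$. Next, Cauchy–Schwarz gives

$$
J=\tfrac12\sum_e\big|\sqrt{P(e)}-\sqrt{Q(e)}\big|\big(\sqrt{P(e)}+\sqrt{Q(e)}\big)\le\sqrt{1-\rho^2}.
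$$

Hence $2(1-\rho)\ge1-\rho^2\ge J^2$, and (11) gives $W\le J^{-2}$.

*Part 2.* The EER detector has $\rho^2=1-J^2$, so $1-\delta\rho^2\le2J^2$. The first term in (12) is at least $15/(128J^2)\ge1/(9J^2)$.

*Part 3.* This detector has $G=1-3J>0$. The outcome $e=0$ alone gives

$$
2(1-\rho)=\sum_e\big(\sqrt{P(e)}-\sqrt{Q(e)}\big)^2\ge\big(\sqrt{2J}-\sqrt J\big)^2=(3-2\sqrt2)J .
$$

By (11), $W\le(3+2\sqrt2)/J\le6/J$. ∎
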